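# A Short Proof of the Cramér–Rao Bound for Arbitrarily Constrained Sets

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short proof of the Cramér–Rao bound (CRB) obtained by Do and Lozano for a parameter restricted to an arbitrary set. Their result is recovered in full, for any bias and any Fisher information matrix, including the column space condition, the case of equality, and the optimality of the span of the tangent cone. The proof uses one Pythagorean identity twice. Applied to the estimator, the identity yields a family of bounds. Applied to the random vector that appears in the equality condition, it orders that family, a task that previously required separate matrix arguments. Neither the Schur complement lemma nor any matrix factorization is needed.

## I. Introduction

The Cramér–Rao bound (CRB) limits the covariance of an estimator in terms of its bias and of the Fisher information [1]. When the parameter is known to lie in a given set, the bias is specified only on that set and the bound changes accordingly. Since the work of Gorman and Hero [2], this constrained CRB has been derived under a variety of hypotheses (see Table I, which draws on the survey in [8]).

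**Table I. Earlier derivations and their scope**

| Reference | Constraint set | Fisher information | Bias |
|---|---|---|---|
| [2] | equalities, inequalities | nonsingular | any |
| [3] | equalities | nonsingular | zero |
| [4] | equalities | nonsingular on the tangent space | zero |
| [5] | equalities | any | any |
| [6] | locally balanced | any | any |
| [7] | equalities | nonsingular on the tangent space | any |
| [8] | any | any | any |

The most general of these results, due to Do and Lozano [8], has three parts:

- *A family of bounds.* Each matrix of tangent vectors yields a covariance bound, a criterion for equality, and a column space condition that the bias must meet [8, Thm. 2].
- *A single test.* All these column space conditions reduce to one [8, Thm. 3].
- *A best bound.* The bounds grow with the column space of the matrix, so the span of the tangent cone gives the greatest [8, Thm. 4].

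In [8], each part has its own proof. The first uses a generalized Schur complement lemma, the second transforms column spaces through the square root of the Fisher information matrix, and the third combines the second with a chain of pseudoinverse relations.

This paper obtains the second and third parts from the proof of the first. That proof uses only one linear property of the estimator. The random vector in the equality criterion has the same property, so it can take the place of the estimator. The covariance bound then becomes a comparison between two bounds.

The ingredients are classical. The Pythagorean view of the CRB is developed in [9], its matrix form appears in [2, Lemma 1], and the closest derivation under constraints is the norm minimization of [7]. Passing from a set of directions to its span by linearity is done in [6, Sec. III-B]. The admissible vectors used below correspond to the influence functions of semiparametric statistics, where projecting them onto a space of scores is standard [10, Sec. 25.3]. The contribution here is to reduce all three parts of [8] to one identity, with no assumption on ranks or bases.

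Sec. II recalls the tangent cone. Sec. III derives the family of bounds, and Sec. IV identifies its greatest member. Sec. V compares the argument with the original one. The appendices contain complete proofs, which invoke none of the cited results.

## II. Tangent Vectors and Derivatives

Fix a set $\Theta\subset\mathbb R^k$ and a point $\theta\in\Theta$.

**Definition 1** *(Tangent cone* [11, Def. 6.1]*).* The tangent cone $\mathcal T_\Theta(\theta)$ consists of all limits $u=\lim_i\lambda_i(\theta_i-\theta)$ with $\theta_i\in\Theta$, $\theta_i\to\theta$, and $\lambda_i>0$.

Let $\mathcal S=\operatorname{span}\mathcal T_\Theta(\theta)$, and let $\Pi$ be the orthogonal projection matrix onto $\mathcal S$.

If $f$ is differentiable at $\theta$, then along such sequences

$$
\lambda_i\big(f(\theta_i)-f(\theta)\big)\to\frac{\partial f}{\partial\theta}\,u, \tag{1}
$$

because the first-order remainder is $o(\|\theta_i-\theta\|)$ and $\lambda_i\|\theta_i-\theta\|$ is bounded. In particular, the values of $f$ on $\Theta$ determine its derivative along tangent vectors and hence, by linearity, along all of $\mathcal S$.

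## III. A Family of Bounds on the Covariance

An observation $y$ has density $p(y;\theta)$ and log-likelihood $L=\log p$. An estimator $\hat\theta(y)\in\mathbb R^k$, which need not lie in $\Theta$, has bias $b(\theta)=\mathbb E[\hat\theta]-\theta$ and covariance matrix $C_\theta$. Expectations are taken at the fixed point $\theta$, and matrix inequalities refer to the Loewner order. Write

$$
s=\Big(\frac{\partial L}{\partial\theta}\Big)^{\top},\qquad
J=\mathbb E[ss^\top],\qquad
G=I+\frac{\partial b}{\partial\theta}.
$$

The regularity conditions are those of [8], where the first is stated and the other two are used in [8, App. D].

- **R1.** The functions $b$ and $L(y;\cdot)$ extend differentiably to an open set containing $\Theta$.
- **R2.** The matrices $C_\theta$ and $J$ are finite.
- **R3.** Derivatives of $\int p\,dy$ and $\int\hat\theta\,p\,dy$ along tangent vectors may be taken under the integral. That is, each $u\in\mathcal T_\Theta(\theta)$ has sequences as in Definition 1 such that, for $\varphi=1$ and for $\varphi=\hat\theta$,

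$$
\int\varphi\,\lambda_i\big(p(y;\theta_i)-p(y;\theta)\big)\,dy
\;\to\;\int\varphi\,\frac{\partial p}{\partial\theta}u\,dy=\mathbb E[\varphi s^\top]u .
$$

To any matrix $W$ with $k$ rows, of any rank, associate $K=GW$ and $M=W^\top JW$, together with the matrix and the random vector

$$
B(W)=KM^\dagger K^\top,\qquad e_W=KM^\dagger W^\top s. \tag{2}
$$

The *column space condition* for $W$ is

$$
\operatorname{col}(W^\top G^\top)\subset\operatorname{col}(W^\top JW), \tag{3}
$$

that is, $\operatorname{col}K^\top\subset\operatorname{col}M$.

All that is needed about the Moore–Penrose inverse of the symmetric matrix $M$ is that $M^\dagger$ is symmetric, $MM^\dagger M=M$, and $M^\dagger MM^\dagger=M^\dagger$. These give at once

$$
\mathbb E[e_We_W^\top]=KM^\dagger MM^\dagger K^\top=B(W). \tag{4}
$$

### A. Admissible Vectors

The following is the only property of the estimator that matters.

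**Definition 2** *(Admissible vector).* A square-integrable random vector $e\in\mathbb R^k$ is admissible on a subspace $\mathcal V\subset\mathbb R^k$ if

$$
\mathbb E[es^\top]\,u=Gu\qquad\text{for all }u\in\mathcal V. \tag{5}
$$

Such a vector need not have zero mean or come from an estimator. It remains admissible on every subspace of $\mathcal V$.

**Lemma 1.** The vector $\hat\theta-\mathbb E[\hat\theta]$ is admissible on $\mathcal S$.

*Proof.* Given in App. A. ∎

**Lemma 2.** If $e$ is admissible on $\operatorname{col}W$, then $W$ satisfies (3) and

$$
\mathbb E[ee^\top]=B(W)+\mathbb E\big[(e-e_W)(e-e_W)^\top\big]. \tag{6}
$$

*Proof.* Given in App. B. ∎

### B. The Bounds

The first use of Lemma 2 gives [8, Thm. 2], with the columns of $W$ allowed to lie anywhere in $\mathcal S$.

**Theorem 1.** Every $W$ with $\operatorname{col}W\subset\mathcal S$ satisfies (3), and

$$
C_\theta\ge B(W)=GW(W^\top JW)^\dagger W^\top G^\top. \tag{7}
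$$

Equality holds if and only if $\hat\theta-\mathbb E[\hat\theta]=e_W$ in mean square.

*Proof.* By Lemma 1, Lemma 2 applies to $e=\hat\theta-\mathbb E[\hat\theta]$. The last term in (6) is positive semidefinite, and it vanishes exactly when its trace $\mathbb E\|e-e_W\|^2$ does. ∎

## IV. The Best Bound

### A. Comparison of Two Bounds

By (4), a bound $B(W_2)$ is itself the second moment of the random vector $e_{W_2}$. The column space condition makes this vector admissible, so it can serve as $e$ in a second use of Lemma 2.

No estimator is involved in this step. The matrix $G$ may come from any prescribed bias, whether or not some estimator has that bias.

**Theorem 2.** Let $\operatorname{col}W_1\subset\operatorname{col}W_2$. If $W_2$ satisfies (3), then so does $W_1$, and

$$
B(W_2)-B(W_1)=\mathbb E\big[(e_{W_2}-e_{W_1})(e_{W_2}-e_{W_1})^\top\big]\ge0. \tag{8}
$$

*Proof.* Given in App. C. ∎

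The remaining parts of the result, [8, Thms. 3 and 4], follow by choosing $W_1$ and $W_2$.

**Theorem 3.** For a prescribed bias, these three statements are equivalent:

- (A) Every matrix with columns in $\mathcal T_\Theta(\theta)$ satisfies (3).
- (B) The matrix $\Pi$ satisfies (3).
- (C) Every matrix with columns in $\mathcal S$ satisfies (3).

When they hold, $B(W)$ depends only on $\operatorname{col}W$ and is nondecreasing in it, for $\operatorname{col}W\subset\mathcal S$. Its greatest value is $B(\Pi)$, and some matrix of tangent vectors attains this value.

*Proof.* Given in App. D. ∎

(The domain in [8, Thm. 4] is printed as $\operatorname{col}W=\mathcal S$, but that theorem is applied with $\operatorname{col}W\subset\mathcal S$. The statement above covers both readings.)

By Thm. 1, statements (A)–(C) hold whenever an estimator meeting R1–R3 has the prescribed bias. Every such estimator therefore obeys

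$$
C_\theta\ge
\Big(I+\frac{\partial b}{\partial\theta}\Big)\,
\Pi(\Pi J\Pi)^\dagger\Pi\,
\Big(I+\frac{\partial b}{\partial\theta}\Big)^{\top}, \tag{9}
$$

and this bound dominates all those in (7). This is the constrained CRB of [8].

### B. Remarks

1. If $\mathcal S=\mathbb R^k$, Thm. 1 with $W=I$ is the unconstrained CRB, $C_\theta\ge GJ^\dagger G^\top$, with its column space and equality conditions.
2. If $\operatorname{col}G^\top\subset\operatorname{col}J$, Thm. 2 with $W_1=\Pi$ and $W_2=I$ shows that constraints cannot raise the bound, and (8) gives the exact reduction.
3. Under (B), App. C shows that $e_\Pi$ is admissible on $\mathcal S$. Thus $B(\Pi)$ is the least second-moment matrix among all vectors admissible on $\mathcal S$, and no argument based on (5) alone can improve (9). This does not imply that an estimator with the entire prescribed bias function attains (9).

The hypothesis on $W_2$ in Thm. 2 cannot be dropped.

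**Example 1.** Let $\Theta$ be the union of the two nonnegative half-axes of $\mathbb R^2$, and let $y=\mathbf 1^\top\theta+w$ with $\mathbf 1=[1\;\,1]^\top$ and $w\sim\mathcal N(0,1)$. At $\theta=0$,

$$
\Pi=I,\qquad s=w\mathbf 1,\qquad J=\mathbf 1\mathbf 1^\top,\qquad J^\dagger=J/4 .
$$

Statement (B) says that $G=g\mathbf 1^\top$ for some vector $g$. In that case $e_\Pi=gw$ and $B(\Pi)=gg^\top$, which the estimator $\hat\theta=gy$ attains.

For $G=I$, instead, $\mathbb E[e_\Pi s^\top]=J/2\ne G$, so $e_\Pi$ is not admissible on $\mathcal S$. The matrix $B(\Pi)=J/4$ then fails to dominate $B([1\;\,0]^\top)=\operatorname{diag}(1,0)$. This accounts for the first counterexample to monotonicity in [8, Sec. IV-B].

## V. Summary and Discussion

The constrained CRB for an arbitrary set follows from one differentiation, which establishes admissibility, and one expansion of a square, which is used twice. Table II sets the steps beside those of [8].

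**Table II. The two proofs compared**

| Assertion | In [8] | Here |
|---|---|---|
| Bound, equality, and condition (3) | Block covariance matrix and generalized Schur complement lemma (Apps. B, D) | Lemma 2 with $e=\hat\theta-\mathbb E[\hat\theta]$ |
| One test suffices | Column space transformations using $J^{1/2}$ and a factorization of $\Pi$ (App. E) | Lemma 2 with $e=e_{W_2}$ |
| Monotonicity | The preceding result and a six-step chain involving $W_2^\dagger$ and $(J^{1/2}W_2)^\dagger$ (App. H) | The same substitution |

The first row is the classical projection argument, and the main saving lies in the other two. The formula for $B(W)$ is written in terms of a particular matrix, which makes two bounds hard to compare by direct algebra. Admissibility refers only to a subspace and passes automatically to smaller ones. The comparison therefore costs a single line, (10), whether or not $J$ is singular.

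## Appendix A

Let $e=\hat\theta-\theta-b(\theta)$, with $\theta$ held fixed. By the definition of the bias, every $\theta'\in\Theta$ satisfies

$$
\int e\,p(y;\theta')\,dy=\theta'-\theta+b(\theta')-b(\theta).
$$

For $u\in\mathcal T_\Theta(\theta)$ and the sequences in R3, it follows that

$$
\int e\,\lambda_i\big(p(y;\theta_i)-p(y;\theta)\big)\,dy
=\lambda_i(\theta_i-\theta)+\lambda_i\big(b(\theta_i)-b(\theta)\big).
$$

The left side tends to $\mathbb E[es^\top]u$ by R3, and the right side tends to $Gu$ by (1). Both limits are linear in $u$, so their equality extends from the tangent cone to its span.

## Appendix B

Let $z=W^\top s$. Then $\mathbb E[zz^\top]=M$ and $e_W=KM^\dagger z$, while admissibility gives $\mathbb E[ez^\top]=K$. Hence $\mathbb E[e\,e_W^\top]=KM^\dagger K^\top=B(W)$, a symmetric matrix. Together with (4), this yields

$$
\mathbb E\big[(e-e_W)(e-e_W)^\top\big]=\mathbb E[ee^\top]-2B(W)+B(W),
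$$

which is (6).

If $Mx=0$, then $\mathbb E[(z^\top x)^2]=x^\top Mx=0$. Thus $z^\top x=0$ almost surely, and $Kx=\mathbb E[e\,z^\top x]=0$. This shows that $\operatorname{null}M\subset\operatorname{null}K$, and taking orthogonal complements gives (3).

## Appendix C

Let $K=GW_2$ and $M=W_2^\top JW_2$. Condition (3) for $W_2$ means that $K=XM$ for some matrix $X$. Therefore

$$
\mathbb E[e_{W_2}s^\top]\,W_2=KM^\dagger M=XMM^\dagger M=K=GW_2. \tag{10}
$$

So $e_{W_2}$ is admissible on $\operatorname{col}W_2$, and hence on $\operatorname{col}W_1$. Its second moment is $B(W_2)$ by (4). Lemma 2 with $e=e_{W_2}$ and $W=W_1$ now gives both (3) for $W_1$ and (8).

## Appendix D

Let the columns of $V$ be a maximal linearly independent family of tangent vectors, taking $V=0$ if $\mathcal S=\{0\}$. By maximality, $\operatorname{col}V=\mathcal S=\operatorname{col}\Pi$.

Thm. 2 with $(W_1,W_2)=(\Pi,V)$ gives (A)⇒(B), and with $W_2=\Pi$ it gives (B)⇒(C). The implication (C)⇒(A) holds because $\mathcal T_\Theta(\theta)\subset\mathcal S$.

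Under (C), inequality (8) applies whenever $\operatorname{col}W_1\subset\operatorname{col}W_2\subset\mathcal S$. When the two column spaces coincide, it applies in both directions and gives $B(W_1)=B(W_2)$. In particular, $B(W)\le B(\Pi)=B(V)$ whenever $\operatorname{col}W\subset\mathcal S$.
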